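# Finite-Sample False Discovery Control From Posterior Inclusion Probabilities in Generalized Linear Models With Random Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal inclusion probabilities are the usual output of Bayesian variable selection. This article shows that they acquire finite-sample frequentist guarantees once the Bayesian model is enlarged so that integrating a predictor out of the likelihood gives another member of the model. We study two enlargements. For each, a selection rule computed from one exact posterior controls the false discovery rate (FDR) for every sample size, every number of predictors, and every true law of the response. The first adds a random effect. It protects against centered Gaussian noise predictors that have variance at most one and unknown correlations, and that are jointly independent of the rest of the data. The second gives each predictor a third, masked, state. When the law of the predictors is known, it protects against all predictors that are conditionally independent of the response given the others. We then consider logistic regression on $P$ Gaussian predictors with a sparse, well-conditioned covariance matrix, bounded total signal, and $s=o(P)$ well-separated effects of equal magnitude. There the second rule finds almost all effects once $n\ge(1+\epsilon)s\log(P/s)/I$, where $I$ is the mutual information between a response and its linear predictor. No rule that controls the FDR can do so when $n\le(1-\epsilon)s\log(P/s)/I$.

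KEY WORDS: Bayesian variable selection; E-value; Marginal inclusion probability; Model misspecification; Random effect; Sharp threshold.

## 1. INTRODUCTION

Consider a response vector $\boldsymbol y\in\mathbb R^n$ and a matrix $\boldsymbol X=(\boldsymbol x_1,\ldots,\boldsymbol x_P)$ of $P$ predictors, also called features. A generalized linear model (GLM) gives the $i$th response the density $f(y_i|\theta_i)$, with

$$\theta_i=\beta_0+\sum_{j\in\xi}\beta_jx_{ij},\tag{1}$$

where $\xi\subset\{1,\ldots,P\}$ is a subset model. We assume throughout that $f(y|\cdot)$ is positive and bounded for each $y$, as it is for logistic, probit, Poisson, and normal regression. A prior on $(\xi,\boldsymbol\beta)$ leads to a posterior $\Pi$ and to the marginal inclusion probabilities $q_j=\Pi(j\in\xi)$. The analyst must then decide how large $q_j$ has to be before feature $j$ is reported.

Liang, Song, and Yu (2013) made this question central to their Bayesian subset regression. They proposed to set the cutoff by controlling the false discovery rate (FDR), using a mixture distribution fitted to the transformed $q_j$'s. By comparing analyses of a full dataset and of a subset of its features, they also argued that the posterior is little affected by noise features. Neither property was proved for a finite sample. In their simulation, at the selected prior and a nominal FDR of 1%, about 37% of the selections were false. They closed by asking for extensions to small samples and to models with a dispersion parameter. We will see that these questions are linked: a dispersion parameter is what makes a small-sample guarantee possible.

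Bayesian theory has answered the cutoff question only in part. The rule of Newton et al. (2004) controls the FDR on average over the prior, provided the model is correct. Frequentist guarantees for posterior probabilities have been proved, asymptotically, in sparse sequence models (Castillo and Roquain 2020; Abraham, Castillo, and Roquain 2024); see Banerjee, Castillo, and Ghosal (2021) for a survey. For GLMs the theory concerns selection consistency. For example, Lee, Chae, and Martin (2025) assume a correct model, a lower bound on the nonzero coefficients, and $s^3\log P=o(n)$, where $s$ is the size of the true model.

A different line of work treats the features as random with a known law. Knockoffs and the conditional randomization test then give finite-sample guarantees for any law of the response (Barber and Candès 2015; Candès et al. 2018). Posterior quantities can serve as test statistics within these methods (Ahn, Lin, and Mei 2022; Spector and Fithian 2022), with validity supplied by the surrounding procedure. Gu and Yin (2021) and Focardi-Olmi et al. (2024) placed knockoff variables inside the Bayesian model, with a Bayesian FDR as the target. For penalized regression, Breheny (2019) estimated how many selected features are independent of the response.

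This article has three main results.

- We add an independent random effect to (1). The posterior then resists Gaussian noise features that are independent of the rest of the data, whatever their correlations with one another. A cutoff on the odds $q_j/(1-q_j)$ controls the rate at which they are selected. The correlations need not be known, and the GLM need not be correct.

- When the law of the features is known, we add a masked state to an arbitrary subset prior. A weighted inclusion probability then controls the FDR among all conditionally irrelevant features, including those correlated with causal ones. No condition is placed on $n$, $P$, the sparsity, the signal strength, or the law of the response.

- For logistic regression with sparsely correlated Gaussian features and separated effects of equal magnitude, the masked posterior reaches the information-theoretic threshold with the exact constant, for any $s=o(P)$. The Benjamini–Hochberg procedure can miss this threshold under correlation, whichever valid $p$-values it uses. The knockoff+ filter misses it when $s$ is small.

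Sections 2 and 3 treat the two enlarged models. Section 4 studies power, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

## 2. SUBSET MODELING WITH A RANDOM EFFECT

### 2.1 The Model and Its Posterior

Replace (1) by

$$\theta_i=\beta_0+\sum_{j\in\xi}\beta_jx_{ij}+\sqrt v\,u_i,\tag{2}$$

where $u_1,\ldots,u_n$ are unobserved independent $N(0,1)$ variables. In normal regression this makes the error variance unknown. In probit regression it multiplies the linear predictor by $(1+v)^{-1/2}$.

The prior has independent components. Each feature enters $\xi$ with prior odds $\nu$. The coefficients of the included features are $N(0,\tau^2)$, and $\beta_0$ has any proper prior. The variance $v$ has the density

$$g(v)=\frac{v_0}{(v_0+v)^2},\qquad v>0,$$

for some $v_0>0$. Let $p(\boldsymbol y|\xi)$ be the marginal likelihood, so that $\Pi(\xi)\propto\nu^{|\xi|}p(\boldsymbol y|\xi)$. Put

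$$\bar\nu=\nu\exp(3\tau^2/v_0),\qquad c=P\bar\nu .$$

The model prior of Liang, Song, and Yu (2013) has $\nu=P^{-\gamma}/\sqrt{2\pi}$. With $\gamma=1$ and $v_0$ much larger than $\tau^2$, this gives $c\approx0.4$.

Model (2) is only a working model. Our one assumption about the data concerns an unknown set $N$ of noise features:

(A$_1$) $\boldsymbol X_N$ is independent of $(\boldsymbol y,\boldsymbol X_{N^c})$. Its rows are independent $N(0,\Sigma_N)$ vectors, where $\Sigma_N$ is any covariance matrix with diagonal entries at most 1.

### 2.2 Subset Data Versus Full Data

For $F\subset N$, let $Z_F$ be the sum of $\nu^{|\xi|}p(\boldsymbol y|\xi)$ over all models with $\xi\cap N=F$.

**Lemma 2.1.** Under (A$_1$), $E(Z_F\mid\boldsymbol y,\boldsymbol X_{N^c})\le\bar\nu^{|F|}Z_\emptyset$ for every $F\subset N$.

The reason is that noise features, once averaged out, act as an extra random effect, and the model already contains one.

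Let $\Pi_{\rm sub}$ be the posterior obtained, with the same hyperparameters, after the noise features are deleted from the data.

**Theorem 2.1.** Assume (A$_1$).

(i) The total variation distance between $\Pi$ and $\Pi_{\rm sub}$ equals $\Pi(\xi\cap N\ne\emptyset)$. Its expectation is at most $1-e^{-c}$, and for $0<t<1$,

$$\Pr\{\Pi(\xi\cap N\neq\emptyset)\ge t\}\le(e^c-1)\frac{1-t}{t}.$$

(ii) $E\sum_{j\in N}q_j\le e\,c$.

Three comments are in order.

- The bounds hold conditionally on $(\boldsymbol y,\boldsymbol X_{N^c})$, so these may be arbitrary fixed arrays. The model size is not capped, and perfect separation causes no difficulty.

- Part (i) is a simultaneous statement. Outside an event of the stated probability, every set of features that meets $\xi$ with posterior probability at least $t$ contains a feature outside $N$.

- The random effect cannot simply be dropped. Take normal regression with unit variance, no intercept, $v=0$, fixed $\tau$, and $\nu=1/P$. Let all features be independent standard normal noise, and let $\boldsymbol y\sim N(0,2I_n)$. Suppose $\log n=o(\log P)$ and $\log P=o(n)$. The Bayes factor of $\{j\}$ against $\emptyset$ is
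$$(1+\tau^2\|\boldsymbol x_j\|^2)^{-1/2}\exp\left\{\frac{\tau^2(\boldsymbol x_j'\boldsymbol y)^2}{2(1+\tau^2\|\boldsymbol x_j\|^2)}\right\}.$$
In probability, $\|\boldsymbol x_j\|^2\sim n$ uniformly in $j$, and $\max_j(\boldsymbol x_j'\boldsymbol y)^2\sim4n\log P$. The largest Bayes factor is therefore $P^{2+o(1)}$, and $\Pi(\xi=\emptyset)\to0$. With the random effect, $E\,\Pi(\xi=\emptyset)\ge e^{-c}$.

### 2.3 Choice of the Cutoff

For a selected set $\widehat\xi$ and a set $H$ of false features, the FDR with respect to $H$ is $E\{|\widehat\xi\cap H|/\max(|\widehat\xi|,1)\}$. Given scores $W_1,\ldots,W_P\ge0$ and a level $\alpha\in(0,1)$, let $\hat k$ be the largest $k\ge1$ such that at least $k$ scores are $1/(\alpha k)$ or more. Select

$$\widehat\xi_\alpha=\{j:W_j\ge1/(\alpha\hat k)\},\tag{3}$$

and select nothing if there is no such $k$. This is the e-BH rule of Wang and Ramdas (2022), used here in the form given by Ren and Barber (2024). Every selected $j$ satisfies $1/|\widehat\xi_\alpha|\le\alpha W_j$. Hence

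$$\mathrm{FDR}\le\alpha\sum_{j\in H}EW_j,\tag{4}$$

whatever the dependence among the scores.

**Theorem 2.2.** Assume (A$_1$), and set

$$W_j=\frac1{ce^c}\,\frac{q_j}{1-q_j}.$$

Then rule (3) has FDR at most $\alpha$ with respect to $N$. If $\Sigma_N$ is diagonal, the factor $e^c$ may be omitted.

Condition (A$_1$) excludes an irrelevant feature that is correlated with a causal one. We turn to such features next.

## 3. VARIABLE SELECTION WITH MASKED FEATURES

### 3.1 The Model and Its Posterior

Call feature $j$ *null* if $\boldsymbol y$ and $\boldsymbol x_j$ are independent given the other features $\boldsymbol X_{-j}$. Let $H_0$ be the set of null features. Such hypotheses cannot be tested without some restriction on the joint law (Shah and Peters 2020). We restrict only the features.

(B$_1$) The rows of $\boldsymbol X$ are independent draws from a known latent variable model. Given the latent variable $U_i$, the entries $x_{i1},\ldots,x_{iP}$ are independent, with laws $Q_j(\cdot|U_i)$.

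The latent variables need not be observed. The analyst draws each $U_i$ once from its conditional law given row $i$ of $\boldsymbol X$, without using $\boldsymbol y$. Thereafter $\boldsymbol U=(U_1,\ldots,U_n)$ is treated as data.

Independent features satisfy (B$_1$) with a constant $U_i$. Hidden Markov models for genotypes satisfy it with the hidden path as $U_i$. Any nonsingular Gaussian law $N(0,\Sigma)$ satisfies it as well. To see this, choose a positive diagonal matrix $\Delta$ with $\Sigma-\Delta$ nonnegative definite, and write a row as

$$x_i=U_i+z_i,\qquad U_i\sim N(0,\Sigma-\Delta),\quad z_i\sim N(0,\Delta),\tag{5}$$

with $U_i$ and $z_i$ independent. Representations of this kind have been used to construct knockoffs (Sesia, Sabatti, and Candès 2019; Berti et al. 2023).

Start from any proper prior, fixed in advance, on an active set $A$ and on the coefficients $(\beta_0,\boldsymbol\beta_A)$. By independent fair coins, assign each $j\in A$ either to the included set $\xi$ or to the *masked* set $M$. The working model is

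$$\theta_i=\beta_0+\sum_{j\in\xi}\beta_jx_{ij}+\sum_{j\in M}\beta_j\tilde x_{ij},\tag{6}$$

where the $\tilde x_{ij}$ are unobserved independent draws from $Q_j(\cdot|U_i)$. They are integrated out of the likelihood. Masking feature $j$ thus expresses the belief that the response depends on something resembling that feature, but not on the feature itself.

In the Gaussian case, (6) becomes

$$\theta_i=\beta_0+\sum_{j\in\xi}\beta_jx_{ij}+\sum_{j\in M}\beta_jU_{ij}+\Big(\sum_{j\in M}\Delta_{jj}\beta_j^2\Big)^{1/2}u_i ,$$

which is again a GLM with a scalar random effect.

### 3.2 False Discovery Control

Let $\Pi$ now denote the posterior under (6), and let $E_\Pi$ denote posterior expectation. Put $q_j=\Pi(j\in\xi)$ and $\tilde q_j=\Pi(j\in M)$. Define

$$W_j=\frac{1}{1-q_j+\tilde q_j}\;E_\Pi\left[\frac{1\{j\in\xi\}}{1+|M|}\right].\tag{7}$$

Roughly, this is the posterior odds of inclusion divided by one plus the number of masked features.

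**Theorem 3.1.** Assume (B$_1$), and let the conditional law of $\boldsymbol y$ given $\boldsymbol X$ be arbitrary. For every $n$, $P$, and prior, the following hold.

(i) $Eq_j\le E\tilde q_j$ for each $j\in H_0$.

(ii) For $0<t<1$,
$$E\,\#\{j\in H_0:q_j\ge t\}\le\frac{1-t}{t}\,E\big(E_\Pi|A|\big).$$

(iii) $\sum_{j\in H_0}EW_j\le1$. Consequently, rule (3) with the scores (7) has FDR at most $\alpha$ with respect to $H_0$.

The following remarks relate the theorem to earlier methods and to practice.

- The score $W_j$ is the product of a conditional e-value, of the type studied by Grünwald, Henzi, and Lardy (2024), and a weight. The weight is large where the posterior has found a signal. The point of part (iii) is that the weights can be learned from the same data and the same posterior without losing validity.

- The factor $1+|M|$ plays the role of one plus the number of negative statistics in the knockoff+ filter. Unlike a sign, however, a posterior odds can be arbitrarily large. A single feature can therefore be selected at any level $\alpha$.

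- The proof uses only that, for null $j$, the entries of $\boldsymbol x_j$ given $(\boldsymbol y,\boldsymbol U,\boldsymbol X_{-j})$ are independent with laws $Q_j(\cdot|U_i)$. This remains true under case–control sampling from a population satisfying (B$_1$). Barber and Candès (2019) made the corresponding observation for knockoffs.

- The bound in (iii) is preserved when the scores are averaged over several draws of $\boldsymbol U$, or are replaced by lower bounds.

## 4. DOES THE GUARANTEE COST POWER?

Suppose now that the data are an independent sample from a logistic regression without intercept. Let $\boldsymbol\beta^*$ be the true coefficient vector, with support $\xi_*$ of size $s\ge1$. Put

$$\Lambda=\log(P/s),\qquad \mu=n\min_{j\in\xi_*}\beta_j^{*2},\qquad \omega=\log\Big(n\max_{j\in\xi_*}\beta_j^{*2}\Big).$$

Limits are taken along a sequence of problems with $\Lambda\to\infty$. The level $\alpha$, the number $\epsilon\in(0,1)$, and the constants $d$, $\delta$, and $C_0$ below are fixed.

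(C$_1$) The rows of $\boldsymbol X$ are $N(0,\Sigma)$. The matrix $\Sigma$ has unit diagonal, smallest eigenvalue at least $\delta>0$, and at most $d$ nonzero entries in each row.

(C$_2$) The neighborhoods $B_j=\{k:\Sigma_{jk}\ne0\}$, $j\in\xi_*$, are disjoint, and $\|\boldsymbol\beta^*\|\le C_0$.

These conditions allow banded and block-diagonal covariance matrices. Each causal feature may have strongly correlated null neighbors.

The procedure is (3), (6), and (7), with $\Delta=\delta I_P$ in (5). The prior gives $|A|=k$ probability proportional to $2^{-k}$, makes $A$ uniform given its size, and makes the coefficients independent Cauchy with scale $n^{-1/2}$. It depends on neither $s$ nor $\boldsymbol\beta^*$.

Let $\sigma^2=\|\boldsymbol\beta^*\|^2$. For $0\le r\le\sigma^2$, write a generic linear predictor as $\theta=\theta^0+\sqrt r\,u$, where $\theta^0\sim N(0,\sigma^2-r)$ and $u\sim N(0,1)$ are independent. Let $y\sim f(\cdot|\theta)$, and define the conditional mutual information

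$$J(r)=I(y;\theta\mid\theta^0).$$

This is the information per observation carried by a part of the signal that has variance $r$.

**Theorem 4.1.** Assume (C$_1$) and (C$_2$).

(i) (Attainment) Suppose that $\omega^2=o(\mu)$ and that

$$nJ(\|\boldsymbol\beta_L^*\|^2)\ge(1+\epsilon)|L|\Lambda\quad\text{for all }L\subset\xi_*.\tag{8}$$

Then $|\widehat\xi_\alpha\cap\xi_*|/s\to1$ in probability.

(ii) (Impossibility) Suppose that some $L\subset\xi_*$ with $|L|\ge\epsilon s$ satisfies $nJ(\|\boldsymbol\beta^*_L\|^2)\le(1-\epsilon)|L|\Lambda$. Consider all placements of the same $s$ coefficient values that satisfy (C$_2$). If a procedure has FDR at most $\alpha$ at each of them, then at one of them it misses an expected fraction at least $(1-\alpha)\epsilon^2/2-o(1)$ of the causal features.

**Corollary 4.1.** Assume (C$_1$) and (C$_2$), and let all nonzero coefficients have magnitude $a$. Put

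$$n_*=\frac{s\log(P/s)}{I(y;\theta)}.$$

The conclusion of Theorem 4.1(i) holds if $n\ge(1+\epsilon)n_*$, and that of Theorem 4.1(ii) holds if $n\le(1-\epsilon)n_*$. If $sa^2\to0$, then $n_*\sim8\Lambda/a^2$.

For independent Gaussian features, thresholds of this form are known from information theory (Scarlett and Cevher 2017; Luneau, Barbier, and Macris 2020), and our proof of part (ii) is a standard change of measure. What is new is the procedure that attains the threshold. It adapts to the unknown coefficients, tolerates correlated null features, and keeps its finite-sample FDR guarantee when the logistic model or (C$_2$) fails.

The next result shows that testing the features one at a time does not achieve this. Call $p_j$ valid if $\Pr(p_j\le t)\le t$ for all $t$, under every logistic model with the given $\Sigma$ and with $\beta_j=0$. Conditional randomization $p$-values are valid, whichever statistic they use.

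**Proposition 4.1.** Assume (C$_1$), and suppose that

$$n\beta_j^{*2}\,\mathrm{var}(x_j\mid x_{-j})\le8(1-\epsilon)\Lambda\quad\text{for all }j\in\xi_*.$$

Apply the procedure of Benjamini and Hochberg (1995) to any valid $p$-values. The expected fraction of causal features that it selects is at most its FDR plus $o(1)$.

Two comparisons follow.

- Suppose the features come in independent pairs with correlation $\rho$, and $sa^2\to0$. To first order, the Benjamini–Hochberg procedure needs at least $1/(1-\rho^2)$ times as many observations as the masked posterior. The latter uses the whole variance of a feature to locate a signal among $P$ candidates. It needs the unique part of the feature only to tell the feature from its mask.

- The knockoff+ filter selects either nothing or at least $1/\alpha$ features. If $s\le1/(2\alpha)$, at least half of any nonempty selection is false, so its power is at most $2\alpha$. Multiple knockoffs (Gimenez and Zou 2019) reduce this effect. Ke, Liu, and Ma (2024) obtained power exponents for knockoffs in linear models with many signals. Corollary 4.1 covers bounded and growing $s$ alike.

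## 5. DISCUSSION

Both constructions rest on one property: averaging the likelihood over a null feature produces a likelihood that the model already contains, with comparable prior weight. A null feature then cannot gain posterior mass, on average, by compensating for a defect of the model. This gives a precise form of the insensitivity to noise reported by Liang, Song, and Yu (2013), and it supplies a cutoff with a proved error rate.

The results have definite limits. They concern the enlarged posteriors, and say nothing about the original profile posterior or the mixture-based cutoff. They assume that the posterior is computed exactly, so Monte Carlo error must be controlled separately. Section 2 covers only Gaussian features that are independent of the rest of the data. Section 3 needs the law of the features to be known. The power results are asymptotic, and they are proved only for logistic regression under (C$_1$) and (C$_2$). Two open problems are the effect of estimating the feature law and the power of the method when causal features cluster.

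## APPENDIX: PROOFS

### A.1 Proof of Lemma 2.1

Condition on $(\boldsymbol y,\boldsymbol X_{N^c})$. Fix $\zeta\subset N^c$ and the coefficients $\beta_0$, $\boldsymbol\beta_\zeta$, and $\boldsymbol\beta_F$. Let $\ell(v)$ be the likelihood of model $\zeta$ at variance $v$, with the $u_i$ integrated out.

By (A$_1$), the sums $\sum_{j\in F}\beta_jx_{ij}$, $i=1,\ldots,n$, are independent $N(0,t)$ variables, where $t=\boldsymbol\beta_F'\Sigma_F\boldsymbol\beta_F$. The likelihood of model $\zeta\cup F$ at variance $v$ therefore has expectation $\ell(v+t)$. Since $g(v)\le(1+t/v_0)^2g(v+t)$,

$$\int_0^\infty\ell(v+t)g(v)\,dv\le(1+t/v_0)^2\int_0^\infty\ell(v)g(v)\,dv .$$

Under the prior, $t$ is independent of $(\beta_0,\boldsymbol\beta_\zeta)$. Its mean is at most $\tau^2|F|$, and its second moment is

$$\tau^4\{(\mathrm{tr}\,\Sigma_F)^2+2\,\mathrm{tr}(\Sigma_F^2)\}\le3\tau^4|F|^2.$$

With $x=\tau^2|F|/v_0$, the prior mean of $(1+t/v_0)^2$ is thus at most $1+2x+3x^2\le e^{3x}$. Integrating over the coefficients gives $E\,p(\boldsymbol y|\zeta\cup F)\le e^{3x}p(\boldsymbol y|\zeta)$. Multiply by $\nu^{|\zeta|+|F|}$ and sum over $\zeta$. ∎

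### A.2 Proofs of Theorems 2.1 and 2.2

Let $Z=\sum_FZ_F$. The subset posterior is $\Pi(\cdot\mid\xi\cap N=\emptyset)$, so the total variation distance is $\Pi(\xi\cap N\neq\emptyset)=1-Z_\emptyset/Z$. By Lemma 2.1,

$$E(Z/Z_\emptyset)\le(1+\bar\nu)^{|N|}\le e^c .$$

Jensen's inequality gives $E(Z_\emptyset/Z)\ge e^{-c}$. Markov's inequality, applied to $Z/Z_\emptyset-1$, gives the tail bound. This proves Theorem 2.1(i).

For part (ii), Jensen's inequality under $\Pi$ and the bound $Z\ge Z_\emptyset$ give

$$\sum_{j\in N}q_j=E_\Pi|\xi\cap N|\le\log\sum_Fe^{|F|}\frac{Z_F}{Z_\emptyset}.$$

By Jensen's inequality again and Lemma 2.1, the expectation is at most $|N|\log(1+e\bar\nu)\le ec$.

For Theorem 2.2, let $j\in N$. Then $q_j/(1-q_j)\le\sum_{F\ni j}Z_F/Z_\emptyset$, which has mean at most $\bar\nu(1+\bar\nu)^{|N|-1}\le\bar\nu e^c$. Sum over $j$ and apply (4). If $\Sigma_N$ is diagonal, each singleton $\{j\}\subset N$ itself satisfies (A$_1$). Lemma 2.1 applied to that singleton gives $E\{q_j/(1-q_j)\}\le\bar\nu$. ∎

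### A.3 Proof of Theorem 3.1

Fix $j\in H_0$, and let $\mathcal G_j$ be the $\sigma$-field generated by $(\boldsymbol y,\boldsymbol U,\boldsymbol X_{-j})$. The law of $\boldsymbol y$ given $(\boldsymbol X,\boldsymbol U)$ is its law given $\boldsymbol X$, which depends only on $\boldsymbol X_{-j}$. Hence $\boldsymbol x_j$ is independent of $\boldsymbol y$ given $(\boldsymbol U,\boldsymbol X_{-j})$. By (B$_1$), its law given $\mathcal G_j$ is $\prod_iQ_j(\cdot|U_i)$.

Let $w(\xi,M)$ be the prior probability of $(\xi,M)$ times its marginal likelihood, and let $Z=\sum w(\xi,M)$. If $j\notin\xi$, then $w(\xi,M)$ is $\mathcal G_j$-measurable. If $j\in\xi$, then averaging over $\boldsymbol x_j$ is the same operation as masking $j$. Moving $j$ from $\xi$ to $M$ changes neither the prior probability nor the prior of the coefficients. Thus

$$E\{w(\xi,M)\mid\mathcal G_j\}=w(\xi\setminus\{j\},M\cup\{j\}),\qquad j\in\xi.\tag{9}$$

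Write $Z^1=Zq_j$, $Z^0=Z(1-q_j)$, and $\tilde Z=Z\tilde q_j$. The last two are $\mathcal G_j$-measurable. By (9), $E(Z^1|\mathcal G_j)=\tilde Z$, so $E(Z|\mathcal G_j)=Z^0+\tilde Z$. Jensen's inequality then gives

$$\frac1{Z^0+\tilde Z}\le E\Big(\frac1Z\Bigm|\mathcal G_j\Big).\tag{10}$$

(i) Applying (10) twice,

$$E(q_j|\mathcal G_j)=1-Z^0E(Z^{-1}|\mathcal G_j)\le\frac{\tilde Z}{Z^0+\tilde Z}\le E(\tilde q_j|\mathcal G_j).$$

(ii) We have

$$E\Big(\frac{q_j}{1-q_j}\Bigm|\mathcal G_j\Big)=\frac{\tilde Z}{Z^0}=\frac{\tilde q_j}{1-q_j}\le q_j+\tilde q_j,$$

where the last step uses $q_j+\tilde q_j\le1$. Apply Markov's inequality, and use $\sum_j(q_j+\tilde q_j)=E_\Pi|A|$.

(iii) Define

$$T_j=\sum_{(\xi,M):\,j\in\xi}\frac{w(\xi,M)}{1+|M|},\qquad \tilde T_j=\sum_{(\xi,M):\,j\in M}\frac{w(\xi,M)}{|M|}.$$

Then $W_j=T_j/(Z^0+\tilde Z)$. The variable $\tilde T_j$ is $\mathcal G_j$-measurable, and (9) gives $E(T_j|\mathcal G_j)=\tilde T_j$. By (10),

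$$E(W_j|\mathcal G_j)=\frac{\tilde T_j}{Z^0+\tilde Z}\le E\Big(\frac{\tilde T_j}{Z}\Bigm|\mathcal G_j\Big).$$

Finally, $\sum_{j=1}^P\tilde T_j/Z=\Pi(M\ne\emptyset)\le1$. Take expectations, sum over $H_0$, and apply (4). ∎

### A.4 A Lemma on the Logistic Likelihood

Let $\varphi$ be the logistic function. We use two elementary facts. First, $|\partial_\theta\log f(y|\theta)|\le1$. Second, the Kullback–Leibler divergence between $f(\cdot|\theta)$ and $f(\cdot|\theta')$ is at most $(\theta-\theta')^2/8$.

In the notation of Section 4, let $f_r(y|\theta^0)=E_uf(y|\theta^0+\sqrt r\,u)$ and

$$\iota=\log\frac{f(y|\theta)}{f_r(y|\theta^0)},$$

so that $E\iota=J(r)$.

**Lemma A.1.** There are constants $c_0,C_1>0$, depending only on $C_0$, such that the following hold for $0\le r\le\sigma^2\le C_0^2$.

(a) $J$ is nondecreasing, and $c_0r\le2r\{E\varphi'(\theta)\}^2\le J(r)\le r/8$.

(b) $E\iota^2\le C_1J(r)$, and $Ee^{-t\iota}\le\exp\{-t(1-C_1t)J(r)\}$ for $0<t\le1$.

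*Proof.* Monotonicity follows from the data processing inequality. Replacing $f_r(\cdot|\theta^0)$ by $f(\cdot|\theta^0)$ can only increase $E\iota$, so $J(r)\le r/8$. Pinsker's inequality, the Cauchy–Schwarz inequality, and Gaussian integration by parts give

$$J(r)\ge2E\,\mathrm{var}\{\varphi(\theta)|\theta^0\}\ge2[E\{u\varphi(\theta)\}]^2=2r\{E\varphi'(\theta)\}^2 .$$

The last expectation is bounded away from zero because $\sigma\le C_0$. This proves (a).

The ratio $f_r(y|\theta^0)/f(y|\theta^0)$ lies between $Ee^{-\sqrt r|u|}$ and $Ee^{\sqrt r|u|}$. Hence $|\iota|\le\sqrt r(|u|+C)$ for a constant $C$. It follows that $E(\iota^2e^{|\iota|})\le C'r\le C_1J(r)$. Part (b) now follows from $e^{-t\iota}\le1-t\iota+t^2\iota^2e^{|\iota|}$. ∎

### A.5 Proof of Theorem 4.1(i)

Taking $|L|=1$ in (8) and using Lemma A.1(a) gives $\mu\ge8\Lambda$. Hence $\omega\to\infty$. Let $p_*$ be the likelihood at $\boldsymbol\beta^*$. Let $\pi_*$ be the prior probability that $(\xi,M)=(\xi_*,\emptyset)$, so that $\pi_*\ge2^{-2s-1}/\binom Ps$. By (C$_2$), the causal features are independent standard normal variables.

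*Step 1: A lower bound on $Z$.* Consider the box $\prod_{j\in\xi_*}[\beta_j^*-n^{-1/2},\beta_j^*+n^{-1/2}]$. Its Cauchy prior probability is at least $(e^{-\omega}/8)^s$. Let $\bar p$ be the likelihood of model $(\xi_*,\emptyset)$ averaged over the prior conditioned on this box.

By convexity, $E\log(p_*/\bar p)\le s/8$. The negative part of $\log(p_*/\bar p)$ has mean at most $E(\bar p/p_*)=1$. Thus $\log(p_*/\bar p)=O_p(s)$, and with probability tending to one,

$$Z\ge\pi_*p_*e^{-2s\omega}.\tag{11}$$

*Step 2: Prior mass of the competitors.* Classify a state $(\xi,M)$ by $k=|A|$ and by the sets

$$L=\{j\in\xi_*:A\cap B_j=\emptyset\},\qquad K=\xi_*\setminus(\xi\cup L).$$

Put $l=|L|$ and $h=|L|+|K|=|\xi_*\setminus\xi|$. In this class, $A$ meets $s-l$ given disjoint sets, each of size at most $d$. The prior probability of the class therefore satisfies

$$\pi(L,K,k)\le2^{-k}d^{s}\binom k{s-l}\Big/\binom P{s-l}.$$

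We have $\binom k{s-l}\le2^s(3/2)^k$, and

$$\binom Ps\Big/\binom P{s-l}=\binom{P-s+l}{l}\Big/\binom sl\le(eP/s)^l .$$

Since $\log(4/3)>1/4$, it follows that

$$\pi(L,K,k)/\pi_*\le(16ed)^s\exp(l\Lambda-k/4).\tag{12}$$

*Step 3: Likelihood of the competitors.* Write the total weight of the class as $Z(L,K,k)=\pi(L,K,k)\,\hat p(\boldsymbol y)$. Then $\hat p$ is a probability mass function on $\{0,1\}^n$.

Let $\mathcal G$ be generated by the columns of $\boldsymbol U$ with indices outside $\bigcup_{j\in L}B_j$, together with the columns of $\boldsymbol z$ with indices outside $K\cup\bigcup_{j\in L}B_j$. Every likelihood in the class involves only these columns, so the function $\hat p$ is $\mathcal G$-measurable.

The true linear predictor of subject $i$ is the sum of a $\mathcal G$-measurable term $\theta_i^0$ and

$$\sum_{j\in L}\beta_j^*x_{ij}+\sum_{j\in K}\beta_j^*z_{ij}.$$

By (5) and (C$_2$), the latter is independent of $\mathcal G$. It is normal with variance

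$$r=\|\boldsymbol\beta^*_L\|^2+\delta\|\boldsymbol\beta^*_K\|^2\ge\delta\mu h/n .$$

The true mass function of $\boldsymbol y$ given $\mathcal G$ is therefore $p_{\mathcal G}=\prod_if_r(y_i|\theta_i^0)$, and $E(\hat p/p_{\mathcal G})=1$.

Fix $t\in(0,1]$ so small that $\eta=1-C_1t-(1+\epsilon)^{-1}$ is positive, and put $\lambda=t/(1+t)$. Hölder's inequality and Lemma A.1(b) give

$$E\Big(\frac{\hat p}{p_*}\Big)^\lambda\le\Big(E\frac{\hat p}{p_{\mathcal G}}\Big)^\lambda\Big\{E\Big(\frac{p_{\mathcal G}}{p_*}\Big)^t\Big\}^{1-\lambda}\le\exp\{-\lambda(1-C_1t)nJ(r)\}.$$

By (8) and the monotonicity of $J$, we have $l\Lambda\le nJ(r)/(1+\epsilon)$. Also $nJ(r)\ge c_0\delta\mu h$. Combining these bounds with (12), and setting $c_1=\eta c_0\delta$, we obtain

$$E\Big\{\frac{Z(L,K,k)}{\pi_*p_*}\Big\}^\lambda\le(16ed)^{\lambda s}\exp\{-\lambda(k/4+c_1\mu h)\}.\tag{13}$$

*Step 4: Posterior concentration.* Call a class bad if $k/4+c_1\mu h\ge8s\omega$. For a bad class, $k/4+c_1\mu h\ge4s\omega+k/8$. Let $Z_{\rm bad}$ be the total weight of the bad classes. There are at most $3^s$ pairs $(L,K)$, and $x\mapsto x^\lambda$ is subadditive. Summing (13) therefore gives

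$$E\{Z_{\rm bad}/(\pi_*p_*)\}^\lambda\le\exp\{-4\lambda s\omega+O(s)\}.$$

By Markov's inequality, $Z_{\rm bad}\le\pi_*p_*e^{-3s\omega}$ with probability tending to one. On the intersection of this event with (11), the bad classes have posterior probability at most $e^{-\omega}$. We work on this intersection from now on.

*Step 5: The scores.* Outside the bad classes, $|M|<32s\omega$ and $h<8s\omega/(c_1\mu)$. Because $\omega^2=o(\mu)$,

$$\frac1s\sum_{j\in\xi_*}(1-q_j)\le\frac{8\omega}{c_1\mu}+e^{-\omega}=o(1/\omega).$$

Let $S=\{j\in\xi_*:1-q_j\le\alpha/(300\omega)\}$. Then $|S|/s\to1$. For $j\in S$ and large $\omega$,

$$E_\Pi\left[\frac{1\{j\in\xi\}}{1+|M|}\right]\ge\frac{q_j-e^{-\omega}}{1+32s\omega}\ge\frac1{66s\omega},\qquad 1-q_j+\tilde q_j\le2(1-q_j)\le\frac\alpha{150\omega}.$$

Thus $W_j\ge2/(\alpha s)\ge1/(\alpha|S|)$ for all $j\in S$. It follows that $\hat k\ge|S|$ and $S\subset\widehat\xi_\alpha$. ∎

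### A.6 Proof of Theorem 4.1(ii)

The neighborhood of any feature meets the neighborhoods of at most $d^2$ features. A greedy choice therefore gives at least $P/d^2$ features with disjoint neighborhoods. Form $s$ groups of $m=\lfloor P/(d^2s)\rfloor$ such features, so that $\log m=\Lambda+O(1)$. Place each coefficient value at a uniformly chosen position in its own group, independently. It suffices to bound the missed fraction averaged over these placements.

Let $l=|L|$ and $r=\|\boldsymbol\beta_L^*\|^2$. Condition on the positions of the values outside $L$, and let $\theta_i^0$ be their contribution to the linear predictor. Let $\Pr_0$ be the law under which $y_i$ is instead drawn from $f_r(\cdot|\theta_i^0)$. Under $\Pr_0$, the remaining $l$ positions are independent of the data.

Under the true law, the log-likelihood ratio against $\Pr_0$ is a sum of $n$ independent copies of $\iota$. Its mean is at most $(1-\epsilon)l\Lambda$, and by Lemma A.1(b) its variance is at most $C_1l\Lambda$. By Chebyshev's inequality, every event $\mathcal E$ satisfies

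$$\Pr(\mathcal E)\le o(1)+e^{(1-3\epsilon/4)l\Lambda}\,{\Pr}_0(\mathcal E).$$

Let $\widehat\xi$ be the output of the procedure, and put $l'=\lceil(1-\epsilon/2)l\rceil$. Take $\mathcal E$ to be the event that $|\widehat\xi|\le s\Lambda$ and $\widehat\xi$ contains at least $l'$ of the $l$ positions. A union bound and the inequality of arithmetic and geometric means give

$${\Pr}_0(\mathcal E)\le2^l\Big(\frac{s\Lambda}{l'm}\Big)^{l'}\le\exp\{-(1-\epsilon/2-o(1))l\Lambda\},$$

where we used $l'\ge\epsilon s/2$. Hence $\Pr(\mathcal E)\to0$.

If $|\widehat\xi|>s\Lambda$, the false discovery proportion exceeds $1-1/\Lambda$, so this event has probability at most $\alpha+o(1)$. Outside it and $\mathcal E$, more than $\epsilon l/2\ge\epsilon^2s/2$ causal features are missed. ∎

### A.7 Proof of Corollary 4.1

Label the causal features $1,\ldots,s$, and absorb the signs of their coefficients. By the chain rule and the independence of these features,

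$$J(la^2)=\sum_{k=1}^lI(x_k;\,y,x_{k+1},\ldots,x_s).$$

By exchangeability, the summands are nonincreasing in $k$. Hence $J(la^2)/l\ge J(sa^2)/s=I(y;\theta)/s$, and $n\ge(1+\epsilon)n_*$ implies (8). Then $\mu\to\infty$ and $\omega=\log\mu$, so $\omega^2=o(\mu)$ and Theorem 4.1(i) applies. If $n\le(1-\epsilon)n_*$, apply Theorem 4.1(ii) with $L=\xi_*$.

Finally, if $\sigma^2=sa^2\to0$, then $E\varphi'(\theta)\to1/4$. Lemma A.1(a) then gives $I(y;\theta)=J(\sigma^2)\sim\sigma^2/8$. ∎

### A.8 Proof of Proposition 4.1

Fix $j\in\xi_*$. Replacing $x_j$ by $E(x_j|x_{-j})$ in the true linear predictor gives a logistic model in which $\beta_j=0$. Under the true model, the log-likelihood ratio against this one has mean at most $(1-\epsilon)\Lambda$ and variance at most $8\Lambda$, by the two facts stated in Section A.4. Chebyshev's inequality and the validity of $p_j$ give

$$\Pr(p_j\le\Lambda e^{-\Lambda})\le\frac{32}{\epsilon^2\Lambda}+e^{(1-\epsilon/2)\Lambda}\Lambda e^{-\Lambda}=o(1),$$

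uniformly in $j$.

When the procedure selects at most $s\Lambda$ features, each selected $p$-value is at most $\alpha s\Lambda/P\le\Lambda e^{-\Lambda}$. This case contributes $o(1)$ to the expected fraction of causal features selected. The probability of selecting more than $s\Lambda$ features is at most $\mathrm{FDR}/(1-1/\Lambda)$. ∎
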